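\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,mathptmx}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{appxlem}{Lemma}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Clash}{\mathrm{Clash}}
\newcommand{\Cycle}{\mathrm{Cycle}}
\newcommand{\asy}{\approx_{\downarrow}}
\newcommand{\sel}[1]{\mathrel{\triangleright_{#1}}}
\newcommand{\Example}{\medskip\noindent\underline{\bf Example}: }

\title{Complexity Dichotomies for Ground Theories:\\
Disunification, and Asymmetric Unification\\ in the Cancellative Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
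We classify the complexity of two variants of unification with free
constants modulo a fixed finite convergent ground term rewriting system.
For every such system, disunification is in P or NP-complete. If the
signature has a symbol of arity at least two, the polynomial case
consists exactly of the unitary theories. For every such system that is
cancellative, asymmetric unification is also in P or NP-complete, and
every finite-domain constraint satisfaction problem occurs in this family
up to polynomial-time equivalence. The criteria in both dichotomies are
decidable. We also give a ground theory for which unification is in P,
while asymmetric unification is NP-complete for every finite convergent
ground system that presents it.
\end{abstract}

\section{Introduction and Motivation}

Asymmetric unification~\cite{Erbatur} asks for a unifier that leaves the
right-hand sides of the equations irreducible.
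Disunification~\cite{BaaderSchulz} asks for a unifier that keeps given
pairs of terms apart. Ravishankar, Gero and Narendran~\cite{RGN} showed
that either problem can be in P while the other is NP-hard, and that
reversing the rules can change the complexity of asymmetric unification.
Three of their five systems are \emph{ground}, that is, their rules
contain no variables:
\[
\begin{array}{lll}
R_1: & h(a)\to f(a,c), & h(b)\to f(b,c);\\
R_4: & f(a,a,a)\to g(a), & f(b,b,b)\to g(b);\\
R_5: & g(a)\to f(a,a,a), & g(b)\to f(b,b,b).
\end{array}
\]
These three are also \emph{cancellative}: every function symbol is
injective modulo the theory. Each is analyzed in~\cite{RGN} by its own
algorithm or reduction. We ask whether a general law lies behind them.
\emph{Are these problems always in P or NP-complete for systems of this
kind, and can the answer be computed from the rules?}

We show that the answer is yes. For disunification this holds for all
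finite convergent ground systems (Theorem~\ref{thm:dis}). For asymmetric
and ordinary unification we prove it for the cancellative ones
(Theorem~\ref{thm:asym}); we do not classify these two problems for
non-cancellative systems. Rules that collapse a term to a subterm are
allowed throughout. We also show that, unless $\mathrm{P}=\mathrm{NP}$,
ground systems can separate asymmetric unification from disunification in
only one direction (Section~\ref{sec:compare}), and a better ordering
cannot always remove the hardness seen in $R_4$
(Section~\ref{sec:order}).

Unification modulo ground equations is NP-complete when the equations are
part of the input~\cite{Kozen}. Disunification is decidable for the
larger class of shallow theories~\cite{CHJ}, by an analysis of root
conflicts and cycles that is the ancestor of Appendix~\ref{app:forced}.
These results do not tell the easy theories from the hard ones. Equations
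over a fixed \emph{finite} algebra form a finite-domain constraint
satisfaction problem (CSP)~\cite{LZ}, so they fall under the dichotomy
theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}. Dichotomies for
equations and disequations are also known for some $\omega$-categorical
algebras~\cite{BQ}. Our algebras are neither finite nor
$\omega$-categorical once there is a symbol of positive arity.

The main obstacle in the asymmetric case is that one irreducibility
condition can involve arbitrarily many variables, through a term of
exponential size. Constraints of unbounded arity given by word automata
are studied in~\cite{BGKW}, with algorithms for particular polymorphisms
such as near-unanimity operations. We use a subset construction that
preserves the existence of cyclic polymorphisms, which lets us apply the
Bulatov--Zhuk theorem in full.

\section{Notations and Preliminaries: Ground Rewriting Systems,
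Constraint Satisfaction}

We use the terminology of~\cite{Term}.

\medskip\noindent\underline{\bf Ground Rewriting Systems}:
Throughout, $\Sigma$ is a finite signature and $R$ is a finite convergent
ground rewriting system over $\Sigma$. They are fixed and are not part of
the input. Some symbols of $\Sigma$ may be absent from $R$. Every finite
set of ground equations is equivalent to such a system~\cite{Snyder}.

Let $C$ be a countably infinite set of free constants, one of which is
denoted $*$. Let $F$ be the set of irreducible ground terms over
$\Sigma\cup C$, with the operations $f^F(\bar t)=f(\bar t){\downarrow}$.
This is the free algebra of the theory on $C$, so every map $C\to F$
extends to an endomorphism. The system is \emph{cancellative} (or
\emph{$\Omega$-free}~\cite{BHS}) if every $f^F\colon F^k\to F$ is
injective.

Take the normal forms of the constants of $\Sigma$ and of all subterms of
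the rules, and close this set under subterms. We call the resulting
finite set $A$. For a symbol $f$ of arity $k$, put
\[ L_f=\{\bar t\in F^k : f(\bar t)\text{ is reducible}\}. \]

\begin{lem}\label{lem:A}
Let $f\in\Sigma\cup C$ have arity $k\ge0$, and let $\bar t\in F^k$.
\begin{itemize}
\item[(i)] $L_f\subseteq A^k$.
\item[(ii)] If $f^F(\bar t)\in A$, then $\bar t\in A^k$.
\item[(iii)] If $f^F(\bar t)\notin A$, then $f^F(\bar t)$ is the term
$f(\bar t)$ itself.
\end{itemize}
\end{lem}

\begin{proof}
If $f(\bar t)$ is reducible, it is the left-hand side of a rule, so its
arguments and its normal form lie in $A$. Otherwise
$f^F(\bar t)=f(\bar t)$, and (ii) holds because $A$ is closed under
subterms.
\end{proof}

\noindent\underline{\bf Definable Sets}:
A relation on $F$ is \emph{definable} if it is a projection of the set of
solutions in $F$ of a finite set of equations. It is
\emph{$\ne$-definable} if disequations may be used as well.

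Let $\equiv$ be the least equivalence relation on $F$ such that
$f^F(\bar s)\equiv f^F(\bar t)$ implies $s_i\equiv t_i$ for all $i$. It
is the identity exactly when $R$ is cancellative. A \emph{letter} is a
pair $(f,i)$, where $f\in\Sigma$ and $i$ is an argument position of $f$.
We write
\[
s\sel{(f,i)}t \quad\text{iff}\quad
s\equiv f^F(\bar u)\text{ and }u_i\equiv t\text{ for some }\bar u .
\]
For a word $w$ of letters, $\sel{w}$ is the composition of these
relations from left to right. For the empty word it is $\equiv$. For
distinct $f,g\in\Sigma$ and nonempty $w$, put
\begin{align*}
\Clash(f,g)&=\{s : s\equiv f^F(\bar u)\text{ and }s\equiv g^F(\bar v)
\text{ for some }\bar u,\bar v\},\\
\Cycle(w)&=\{s : s\sel{w}s\}.
\end{align*}
Let $\D$ be the least family that contains these sets and the
$\equiv$-classes of the elements of $A$, and is closed under taking
images under the relations $\sel{(f,i)}$.

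\begin{lem}\label{lem:D}
The relations $\equiv$ and $\sel{w}$ are definable. An element outside
$A$ is $\equiv$-related only to itself. Every member of $\D$ is a
definable subset of $A$. The family $\D$ and the restriction of $\equiv$
to $A$ are computable from $(\Sigma,R)$.
\end{lem}

\begin{proof}
Let $\equiv_0$ be the identity relation $\Delta$. Let $\equiv_{j+1}$ be
the transitive closure of the union of $\equiv_j$ and the relations
\[ \{(s_i,t_i) : f^F(\bar s)\equiv_j f^F(\bar t)\}, \]
one for each letter $(f,i)$. By induction and Lemma~\ref{lem:A}, all
these relations are reflexive, symmetric and contained in
$\Delta\cup A^2$. Hence the transitive closure is a finite composition of
them, and each $\equiv_j$ is definable. The sequence can be computed
inside $A$, and it becomes constant at $\equiv$. Definability of
$\sel{w}$ and of the members of $\D$ follows.

By Lemma~\ref{lem:A}(iii), $\Clash(f,g)\subseteq A$. Suppose
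$s\sel{(f,i)}t$. If $s\in A$, then $t\in A$. If $t\notin A$, then $t$ is
a proper subterm of $s$. Thus $\Cycle(w)\subseteq A$, and images of
subsets of $A$ lie in $A$. Finally, the restrictions of the relations
$\sel{w}$ to $A$, for nonempty $w$, form a finite semigroup that we can
list. So $\D$ is computable.
\end{proof}

\noindent\underline{\bf Constraint Satisfaction}:
Let $\Gamma$ be a finite set of relations of positive arity on a nonempty
finite set $V$. The problem $\CSP(\Gamma)$ asks whether a conjunction of
atoms $r(x_1,\dots,x_k)$, with $r\in\Gamma$, is satisfiable. A
\emph{polymorphism} of $\Gamma$ is an operation $p\colon V^m\to V$ that,
applied coordinatewise to $m$ tuples of any $r\in\Gamma$, gives a tuple
of $r$. An operation is \emph{cyclic} if $m\ge2$ and
$p(x_1,\dots,x_m)=p(x_2,\dots,x_m,x_1)$. We use the following known
result.

\begin{thm}\label{thm:csp}
(a) If $\Gamma$ has a cyclic polymorphism, then $\CSP(\Gamma)$ is in
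P~\cite{Bulatov,Zhuk}.

(b) If $m>|V|$ is prime and $\Gamma$ has no $m$-ary cyclic polymorphism,
then $\CSP(\Gamma)$ is NP-complete~\cite{BK,BJK}.
\end{thm}

The usual statements concern cores and idempotent operations, and the
form above follows from them. A retraction onto the core carries cyclic
polymorphisms in both directions. On a core, $x\mapsto p(x,\dots,x)$ is
an automorphism, and composing $p$ with its inverse makes $p$ idempotent.

\section{Asymmetric Unification and Disunification}

Input terms are built from $\Sigma$, free constants and variables.

\begin{defn}
An \emph{asymmetric unification problem} is a finite set of pairs
$s\asy t$. A substitution $\sigma$ solves it if, for each pair,
$\sigma(t)$ is the normal form of $\sigma(s)$.
\end{defn}

\begin{defn}
A \emph{disunification problem} is a finite set of equations $s\approx t$
and disequations $s\not\approx t$. A substitution solves it if it gives
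the two sides of each equation the same normal form, and the two sides of
each disequation different normal forms.
\end{defn}

We study the problems of deciding solvability. Solutions need not be
ground. However, we can normalize a solution and replace its variables by
new free constants, so it suffices to consider assignments into $F$. An
ordinary equation $s\approx t$ can be written as $s\asy z$, $t\asy z$
with a new variable $z$.

Let $\Irr_f(\bar y)$ denote the condition $\bar y\notin L_f$. It is
expressed by $z\asy f(\bar y)$ with a new variable $z$. Conversely, name
every subterm of the input by a variable. By induction on $t$, the term
$\sigma(t)$ is irreducible if and only if $\Irr_f(\bar y)$ holds for each
non-variable subterm of $t$, where $f$ is its root and $\bar y$ names its
arguments. For a constant $f$ this is simply true or false. Equations
between variables are removed by renaming. So in polynomial time every
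problem can be put in \emph{standard form}. It then consists of equations
\[ x\approx f(y_1,\dots,y_k)\qquad(f\in\Sigma\cup C,\ k\ge0), \]
together with conditions $\Irr_f(\bar y)$ of positive arity, or with
disequations $x\not\approx y$.

\section{Ground theories: asymmetric unification reduces to
disunification}\label{sec:compare}

Suppose $\Sigma$ has a symbol $g$ of arity at least two. We write
\[ \langle x,y\rangle = g(g(x,*,\dots,*),\,y,*,\dots,*), \]
where $*$ fills the remaining positions. Since $*\notin A$,
Lemma~\ref{lem:A} shows that this term defines an injective map
$F^2\to F$. Nesting it gives injective terms
$\langle x_1,\dots,x_k\rangle$. For any signature, $\langle x\rangle$
means $x$.

\begin{prop}\label{prop:chain}
For every finite convergent ground system, unification reduces to
asymmetric unification, and asymmetric unification reduces to
disunification, in polynomial time. All three problems are in NP.
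\end{prop}

\begin{proof}
The first reduction was given above. For the second, replace
$\Irr_f(\bar y)$ by the disequations
$\langle\bar y\rangle\not\approx\langle\bar a\rangle$ for
$\bar a\in L_f$.

Now take a disunification problem in standard form. Guess which variables
have equal values, identify them, and remove repeated equations. Label
some of the variables with distinct elements of $A$, and call the others
\emph{outer}. Check the following.
\begin{enumerate}
\item No disequation has the form $x\not\approx x$.
\item For each equation $x\approx f(\bar y)$: if $\bar y$ has labels
$\bar a$ and $f^F(\bar a)\in A$, then $x$ has label $f^F(\bar a)$;
otherwise $x$ is outer.
\item The equations with outer left-hand sides have distinct left-hand
sides, have distinct right-hand sides, and form no cycle.
\end{enumerate}
By Lemma~\ref{lem:A}, every solution yields a guess that passes.
Conversely, suppose a guess passes. Give distinct new constants to the
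outer variables that are not left-hand sides, and evaluate the other
outer variables. By induction, the outer variables receive distinct
values outside $A$. Together with the labels, this is a solution.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no ground system can replace the
theory of exclusive-or in the separation of~\cite[Section~6]{RGN}.

\section{Ground theories: disunification is in P or
NP-complete}\label{sec:dis}

Put $\kappa=2$ if $\Sigma$ has a symbol of arity at least two, and
$\kappa=3$ otherwise. A theory is \emph{unitary} if every solvable
unification problem, with free constants allowed, has a most general
unifier.

\begin{thm}\label{thm:dis}
Let $R$ be a finite convergent ground system over $\Sigma$. If some
finite set with at least $\kappa$ elements is $\ne$-definable, then
disunification modulo $R$ is NP-complete. Otherwise it is in P. It is
decidable from $(\Sigma,R)$ which case holds.

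When $\kappa=2$, the second case holds if and only if every member of
$\D$ has at most one element, and this holds if and only if the theory is
unitary.
\end{thm}

\begin{proof}
Suppose such a finite set exists. By adding disequations we cut it down
to exactly $\kappa$ elements. Copies of its definition then confine any
number of variables to these elements.

If $\kappa=2$, let the two elements stand for true and false, and reduce
from 3SAT as in~\cite[Section~5]{RGN}. A clause on $x_p,x_q,x_r$ whose
falsifying assignment is $(d_1,d_2,d_3)$ becomes
\[ \langle x_p,x_q,x_r\rangle\not\approx\langle d_1,d_2,d_3\rangle . \]
If $\kappa=3$, reduce from graph 3-colorability, with a variable for each
vertex and a disequation for each edge. Membership in NP is
Proposition~\ref{prop:chain}.

For the remaining claims, first let $\kappa=2$. If all members of $\D$
have at most one element, then by Lemma~\ref{lem:unitary} disunification
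is in P, the theory is unitary, and every finite $\ne$-definable set has
at most one element. Otherwise some $D\in\D$ is a finite definable set
with at least two elements. Take equations that define $D$ as the set of
values of $x$. Every unifier sends $x$ to a term whose normal form is in
$D$, and so has no variables. Hence no unifier is most general. Since
$\D$ is computable, we can decide which case holds.

For $\kappa=3$, Lemmas~\ref{lem:M} and~\ref{lem:monadic} give a decidable
condition (M) with the following properties. If (M) fails, some finite
set with at least three elements is $\ne$-definable. If (M) holds, there
is no such set, and disunification is in P.
\end{proof}

\Example For $R_1$ we have $\Clash(h,f)=\{f(a,c),f(b,c)\}$, which
recovers the hardness result of~\cite{RGN}. For $R_4$ and $R_5$ the set
$\Clash(f,g)$ has two elements, so disunification is NP-complete there
too. Now consider
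\[ h(a)\to k(a),\qquad h(b)\to k(b) \]
over $\Sigma=\{h,k,a,b\}$. This theory is not unitary, but it satisfies
(M), so disunification is in P. It becomes NP-complete if we add a third
rule $h(c)\to k(c)$, or merely add a binary symbol to $\Sigma$.

\section{Cancellative ground theories: asymmetric unification is in P or
NP-complete}\label{sec:asym}

Let $B=A\cup\{*\}$. Define $\rho\colon F\to B$ by $\rho(t)=t$ for
$t\in A$ and $\rho(t)=*$ otherwise. For $f\in\Sigma$ of positive arity,
put $f^B(\bar b)=\rho(f^F(\bar b))$. By Lemma~\ref{lem:A}(ii), $\rho$ is
a surjective homomorphism for these operations. For $D\in\D$ and
$f\in\Sigma$ of arity $k$, define
\begin{align*}
E_{D,f}&=\{(f^F(\bar a),\bar a) : \bar a\in A^k,\ f^F(\bar a)\in D\}
&&(k\ge0),\\
I_f&=B^k\setminus L_f &&(k\ge1).
\end{align*}
Let $\B_R$ be the set $B$ with these operations and relations. By
Lemma~\ref{lem:A}, for $s\in F$ and $\bar t\in F^k$ we have
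\begin{equation}\label{eq:transfer}
\begin{aligned}
(\rho(s),\rho(\bar t))\in E_{D,f}
&\iff s\in D\text{ and }s=f^F(\bar t),\\
\rho(\bar t)\in I_f&\iff \Irr_f(\bar t).
\end{aligned}
\end{equation}

More generally, let $\B$ be any nonempty finite set $B$ with finitely
many operations and relations of positive arity. The \emph{term
constraint problem} $\TC(\B)$ asks whether a conjunction of atoms
$r(t_1,\dots,t_k)$ is satisfiable in $\B$. Here $r$ is a relation of
$\B$, and the $t_i$ are terms over its operations, stored in one directed
acyclic graph (dag). There are no equality atoms.

\begin{lem}\label{lem:equiv}
If $R$ is cancellative, then asymmetric unification modulo $R$ is
polynomial-time equivalent to $\TC(\B_R)$, and unification is
polynomial-time equivalent to the CSP of the relations $E_{D,f}$.
\end{lem}

\begin{proof}
Given an instance of $\TC(\B_R)$, introduce a variable and an equation
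for each inner node of the dag. Replace each atom by the corresponding
right-hand side of~\eqref{eq:transfer}, using a fixed definition of each
$D\in\D$. An assignment of the original variables into $F$ extends to a
solution if and only if its image under $\rho$ satisfies the atoms. Since
$\rho$ is onto, this is a reduction. If no $I_f$ occurs, it produces an
ordinary unification problem. The reverse reductions are
Lemma~\ref{lem:toTC}.
\end{proof}

One could turn $\TC(\B_R)$ into a CSP by adding the graphs of the
operations $f^B$ as relations. But two terms with image $*$ need not be
equal, so the reduction above does not extend to these graphs, and
hardness of that CSP would not transfer to $R$. Instead we let each node
of the dag carry a \emph{set} that contains its value. Sets of states
linked by inclusions are familiar from Conway's factor
theory~\cite{Conway}.

Let $T(\B)$ consist of the following relations on the disjoint union of
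$B$ and its power set:
\begin{align*}
\mathrm{In}&=\{(b,X) : b\in X\},\\
G_f&=\{(X_1,\dots,X_k,X) : f^B(X_1\times\dots\times X_k)\subseteq X\}
&&\text{for each operation }f,\\
S_r&=\{(X_1,\dots,X_k) : X_1\times\dots\times X_k\subseteq r\}
&&\text{for each relation }r.
\end{align*}

\begin{thm}\label{thm:asym}
Let $R$ be a cancellative finite convergent ground system, and let $m$ be
the least prime greater than $|A|+1$. Asymmetric unification modulo $R$
is in P if $T(\B_R)$ has an $m$-ary cyclic polymorphism, and is
NP-complete otherwise. The same holds for unification, with the relations
$E_{D,f}$ in place of $T(\B_R)$. Cancellativity and both criteria are
decidable from $(\Sigma,R)$.
\end{thm}

\begin{proof}
For asymmetric unification, combine Lemma~\ref{lem:equiv} with
Lemma~\ref{lem:TC}. For unification, combine it with
Theorem~\ref{thm:csp}. By Lemma~\ref{lem:D} we can test whether $\equiv$
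is the identity, and we can compute all the relations involved. There are
only finitely many $m$-ary operations to try.
\end{proof}

\Example For $R_4$, let $D=\Clash(f,g)=\{g(a),g(b)\}$. The atom
$E_{D,g}(z,x)$ confines $x$ to $\{a,b\}$, and on this set $I_f$ is the
not-all-equal relation. For $R_5$, the relation $I_f$ is all of $B^3$,
and $I_g$ is the unary relation $B\setminus\{a,b\}$. In general,
reorienting the rules changes the sets $L_f$ but leaves $F$ the same up
to isomorphism.

\section{Theories for which asymmetric unification is an arbitrary
finite-domain CSP}\label{sec:univ}

We now show that Theorem~\ref{thm:asym} implies the P versus NP-complete
dichotomy for finite domains, so a result of that strength is needed to
prove it. Every finite-domain CSP is polynomial-time equivalent to some
$\CSP(\Gamma)$ in which $\Gamma$ contains all the singletons $\{v\}$,
$v\in V$~\cite{BJK}. Fix such a $\Gamma$. Encodings of CSPs by equations
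over finite algebras are known~\cite{FMS}. Ours imitates $R_1$.

Take the elements of $V$ as constants. For each $r\in\Gamma$ of arity
$k$, take a unary symbol $h_r$, a $k$-ary symbol $f_r$, and a constant
$c_{r,\bar v}$ for each $\bar v\in r$. Let $R_\Gamma$ consist of the
rules
\[ h_r(c_{r,\bar v})\to f_r(\bar v)\qquad(r\in\Gamma,\ \bar v\in r). \]
This system is convergent and cancellative.

\begin{prop}\label{prop:univ}
Unification and asymmetric unification modulo $R_\Gamma$ are both
polynomial-time equivalent to $\CSP(\Gamma)$.
\end{prop}

\begin{proof}
The atom $r(\bar x)$ is expressed by $h_r(z)\approx f_r(\bar x)$ with a
new variable $z$. It remains to reduce asymmetric unification to
$\CSP(\Gamma)$.

The set $A$ is the disjoint union of the \emph{sorts} $V$,
$K_r=\{c_{r,\bar v}:\bar v\in r\}$ and $H_r=\{f_r(\bar v):\bar v\in r\}$.
The sets that generate $\D$ are empty, singletons, or of the form $H_r$.
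Each $\sel{(f,i)}$ maps a sort into a sort. So every member of $\D$ lies
within one sort.

Apply Lemma~\ref{lem:toTC}. Each variable $x$ of the resulting instance
is confined to a known set $D_x\in\D$. We reject if $D_x$ is empty;
otherwise $x$ has a known sort. Atoms $I_{f_r}(\bar t)$ are always true.
An atom $I_{h_r}(t)$ says $t\notin K_r$. It is true if $t$ is not a
variable, and otherwise its truth is determined by the sort of $t$.

Only the equations $x\approx f(\bar y)$ expressed by the atoms
$E_{D_x,f}(x,\bar y)$ remain. Represent each variable of sort $K_r$ or
$H_r$ by a tuple of variables over $V$, constrained by $r$. Each equation
is then impossible by sorts, or identifies some coordinates, or fixes
some coordinates to constants. The result is an instance of
$\CSP(\Gamma)$.
\end{proof}

\Example Proposition~\ref{prop:chain} leaves four combinations of
complexities, and all four occur. The entries for asymmetric unification
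in the two middle rows are from~\cite{RGN}.
\begin{center}
\begin{tabular}{l|ccc}
system & unification & asymmetric unification & disunification\\ \hline
$g(e,a)\to e$ & P & P & P\\
$R_1$, $R_5$ & P & P & NP-complete\\
$R_4$ & P & NP-complete & NP-complete\\
$R_\Gamma$ for 3-coloring & NP-complete & NP-complete & NP-complete
\end{tabular}
\end{center}

\section{A theory for which unification is in P whereas asymmetric
unification is NP-complete under every ordering}\label{sec:order}

Asymmetric unification depends only on the theory and on the set of
irreducible terms. Interreducing a convergent system preserves both. A
finite set of ground equations has only finitely many equivalent reduced
systems over the same signature, and they can be listed~\cite{Snyder}.
For a cancellative theory we can therefore apply Theorem~\ref{thm:asym}
to each of them in search of a polynomial case. For the theory of $R_4$
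this search succeeds, because of $R_5$. We show that it can fail even
though unification is easy.

Let $R_6$ be the following system:
\begin{eqnarray*}
u(a)&\to&v(b)\\
u(b)&\to&v(a)\\
g(e,a)&\to&e
\end{eqnarray*}
By a \emph{presentation} of its theory we mean a finite convergent ground
system equivalent to these equations, possibly after new constants have
been introduced as names for ground terms.

\begin{prop}
Unification modulo $R_6$ is in P. Asymmetric unification is NP-complete
modulo every presentation of the theory of $R_6$.
\end{prop}

\begin{proof}
The system is cancellative, and $A=\{a,b,e,v(a),v(b)\}$. The members of
$\D$ with more than one element are $\{v(a),v(b)\}$ and $\{a,b\}$. In the
instance produced by Lemma~\ref{lem:toTC}, each variable therefore has at
most two possible values. Each $E_{D,g}$ contains at most the one tuple
$(e,e,a)$, and the other relations $E_{D,f}$ have arity at most two. So
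unification reduces to 2SAT.

Now take any presentation. Its algebra of normal forms is isomorphic to
the algebra $F$ of $R_6$, and we identify the two. Its set $L_g$ is then
a finite subset of $F^2$. This set contains $(e,a)$, because a term that
is equivalent to an irreducible proper subterm of itself is reducible.
Choose $n$ greater than the size of every term occurring in $L_g$.

We reduce from 3SAT, with $a$ standing for true and $b$ for false. The
solutions of $u(x)\approx v(x')$ are $(a,b)$ and $(b,a)$. So one such
equation for each propositional variable provides variables for both of
its literals. For a clause, let $y_1,y_2,y_3$ be the variables for the
complements of its literals. With new variables $z,z_0,\dots,z_n$, add
\[
z\approx a,\qquad z_0\approx g(g(g(e,y_1),y_2),y_3),\qquad
z_{i+1}\approx g(z_i,z)\ \ (0\le i<n),\qquad \Irr_g(z_n,z).
\]
If $y_1=y_2=y_3=a$, then $z_n=e$ and the last condition fails. Otherwise
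$z_0\notin A$, so $z_n$ has size greater than $n$ and the last condition
holds. These constraints therefore express the clause. Membership in NP
is Proposition~\ref{prop:chain}.
\end{proof}

\appendix

\section{Forced and Open Variables}\label{app:forced}

Let $P$ be a problem in standard form. Let $\sim$ be the least
equivalence relation on its variables with the following property: if
$x\approx f(\bar y)$ and $x'\approx f(\bar y')$ are in $P$ and
$x\sim x'$, then $y_i\sim y_i'$ for all $i$. This is the closure used in
syntactic unification, without the failure rules. It is computable in
polynomial time.

For each equation $x\approx f(\bar y)$, we say that the class $[x]$
\emph{carries} $f$, and we draw an edge labeled $(f,i)$ from $[x]$ to
$[y_i]$. Edges with the same ends and label are identified. A class is
\emph{critical} if it carries two symbols of $\Sigma$, carries a constant
of $\Sigma$, or lies on a directed cycle. It is \emph{forced} if it can
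be reached from a critical class by a path, possibly empty. The other
classes are \emph{open}. An open class that carries no symbol is
\emph{blank}. We use the same words for the variables in a class.

\begin{appxlem}[Finite ranges]\label{lem:forced}
Let $\sigma$ be any solution of the equations of $P$. If a path labeled
$w$ leads from $[x]$ to $[y]$, then $\sigma(x)\sel{w}\sigma(y)$.
Moreover, for each forced variable $x$ we can compute in polynomial time
a set $D_x\in\D$, independent of $\sigma$, that contains $\sigma(x)$.
\end{appxlem}

\begin{proof}
By induction on the construction of $\sim$, $x\sim y$ implies
$\sigma(x)\equiv\sigma(y)$. The first claim follows. If $[x]$ is
critical, take $D_x$ to be $\Clash(f,g)$ for two symbols that it carries,
or the $\equiv$-class of the value of its constant, or $\Cycle(w)$ for a
shortest cycle through it. For any other forced class, take the image of
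such a set along a shortest path from a critical class. Each set is found
by composing linearly many relations on the fixed set $A$.
\end{proof}

If a class carries a free constant $c$, all its variables must have value
$c$. So $P$ is unsolvable if that class is forced or carries another
symbol. All our algorithms first reject in this case. We may then assume
that each open class carries at most one symbol, and that equations with
forced left-hand sides contain only forced variables and symbols of
$\Sigma$.

Suppose that $R$ is cancellative. Then $\equiv$ is the identity, so we
may identify the variables in each class and remove repeated equations.
Each open variable is now the left-hand side of at most one equation, and
these equations form no cycle. In other words, they are in dag-solved
form. Any values of the forced and blank variables extend uniquely to a
solution of them.

\begin{appxlem}[Removing open variables]\label{lem:toTC}
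Let $R$ be cancellative. An asymmetric unification problem can, in
polynomial time, be rejected or transformed into an equisatisfiable
instance of $\TC(\B_R)$ on its forced variables. The atoms of the form
$E_{D,f}$ have only variables as arguments, and they imply $x\in D_x$ for
each $x$. For a unification problem, no other atoms occur.
\end{appxlem}

\begin{proof}
Identify the variables in each class. Call an open variable
\emph{generic} if a path, possibly empty, leads from it to a variable
that is blank or carries a free constant. Through the dag-solved form,
each non-generic variable $y$ denotes a term $t_y$ in the forced
variables. If $y$ is forced, then $t_y=y$. We output
\begin{itemize}
\item $E_{D_x,f}(x,\bar y)$ for each equation $x\approx f(\bar y)$ with
$x$ forced;
\item $I_f(t_{y_1},\dots,t_{y_k})$ for each condition $\Irr_f(\bar y)$
with no generic argument.
\end{itemize}
By Lemma~\ref{lem:forced} and~\eqref{eq:transfer}, the restriction of a
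solution to the forced variables satisfies these atoms.

Conversely, take an assignment into $B\subseteq F$ that satisfies the
atoms of the first kind. Give every blank variable the value $*$, and
evaluate the other open variables in $F$. This solves all the equations,
so $x\in D_x$ for each forced $x$. By Lemma~\ref{lem:A}(ii), generic
variables receive values outside $A$. Hence every condition $\Irr_f$ with
a generic argument holds, by Lemma~\ref{lem:A}(i). Since $\rho$ is a
homomorphism, \eqref{eq:transfer} shows that the other conditions hold
exactly when the atoms of the second kind do.
\end{proof}

\section{Disunifiability in the Polynomial Cases}\label{app:dis}

\subsection{Unitary theories}

As in the free theory~\cite{LMM}, it is enough to test the disequations
on a most general unifier.

\begin{appxlem}\label{lem:unitary}
Suppose every member of $\D$ has at most one element. Then the theory is
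unitary, disunification is in P, and every finite $\ne$-definable set has
at most one element.
\end{appxlem}

\begin{proof}
The $\equiv$-classes are singletons, so $R$ is cancellative. Given $P$,
identify the variables in each class. Reject if some $D_x$ is empty.
Otherwise give each forced variable its only possible value, and reject
if an equation with a forced left-hand side fails. Give the blank
variables distinct new constants, and evaluate the other open variables.
This yields a solution $\sigma_0$ of the equations.

Every solution $\sigma$ of the equations has the form
$\eta\circ\sigma_0$. Here $\eta$ is the endomorphism of $F$ that sends
the new constant of each blank variable $x$ to $\sigma(x)$, and fixes the
other free constants. Thus $\sigma_0$ is a most general unifier when its
new constants are read as variables. Also, a disequation violated by
$\sigma_0$ is violated by every $\sigma$. So $P$ is solvable if and only
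if $\sigma_0$ solves it.

To test this, compute the values of $\sigma_0$ from the bottom up, in a
dag that contains $A$ and shares identical subterms. By
Lemma~\ref{lem:A}, each equation adds at most one node. The test
therefore takes polynomial time.

Finally, suppose $P$ is solvable. If $\sigma_0(x)$ contains no new
constant, then $x$ has this value in all solutions. Otherwise, varying
the new constants gives infinitely many values of $x$.
\end{proof}

\subsection{Monadic signatures}

Suppose all symbols of $\Sigma$ have arity at most one. We write $f$ for
the letter $(f,1)$. For a word $w$, possibly empty, and $X\subseteq F$,
put
\[
\Up_w(X)=\{s : s\sel{w}t\text{ for some }t\in X\},\qquad
N_w=\{t\in F : |\Up_w(\{t\})|\ge2\}.
\]
The condition used in Theorem~\ref{thm:dis} is
\begin{equation}\tag{M}
|\Up_w(D)|\le2\quad\text{for all words }w\text{ and all }
D\in\D\cup\{N_{w'} : w'\text{ a word}\}.
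\end{equation}

\begin{appxlem}\label{lem:M}
The sets $\Up_w(D)$ in (M) are finite and $\ne$-definable. Condition (M)
is decidable from $(\Sigma,R)$.
\end{appxlem}

\begin{proof}
The set $N_w$ consists of the $t$ for which there are $s\ne s'$ with
$s\sel{w}t$ and $s'\sel{w}t$. So $\ne$-definability follows from
Lemma~\ref{lem:D}.

For the empty word, $\Up_w(X)$ is the union of the $\equiv$-classes that
meet $X$. Let $X$ be finite, $Y=\Up_w(X)$ and $Y'=\Up_{fw}(X)$. Since $Y$
is a union of $\equiv$-classes, $Y'$ is the union of the classes that
meet $f^F(Y)$. By Lemmas~\ref{lem:A} and~\ref{lem:D}, $Y'\cap A$ is the
union of the classes that meet $f^F(Y\cap A)\cap A$, and
\[
|Y'\setminus A|=|Y\setminus A|+|\{a\in Y\cap A : f^F(a)\notin A\}| .
\]
Hence $\Up_w(X)$ is finite. Also, $\Up_w(\{t\})$ is a singleton for
$t\notin A$, so $N_w\subseteq A$.

Define the \emph{profile} of $w$ to be the function
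\[
X\longmapsto\bigl(\Up_w(X)\cap A,\ \min(3,|\Up_w(X)\setminus A|)\bigr)
\qquad(X\subseteq A).
\]
There are finitely many profiles. The formulas above compute the profile
of $fw$ from $f$ and the profile of $w$, so we can list all profiles that
occur. The profile of $w$ determines $N_w$, and it determines which
$X\subseteq A$ satisfy $|\Up_w(X)|\le2$. This decides (M).
\end{proof}

\begin{appxlem}\label{lem:monadic}
If (M) holds, then disunification is in P, and every finite
$\ne$-definable set has at most two elements.
\end{appxlem}

\begin{proof}
Consider the classes of a problem $P$. Each open class has at most one
outgoing edge and lies on no cycle. Following the edges from it, we reach
either a forced class or an open class with no outgoing edge. We call the
latter an \emph{end}. An end is blank or carries a free constant. The
\emph{tree} of an end consists of all classes from which it can be
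reached. These classes are open, and no equation links a variable in the
tree to one outside it.

Consider the tree of a blank end. Give all variables of the end one new
constant $c$. If the path from $[x]$ to the end is labeled
$f_1\cdots f_n$, give $x$ the value $f_1(\cdots f_n(c)\cdots)$. This
assignment solves the equations of the tree. There are two cases.
\begin{enumerate}
\item It satisfies all disequations between variables of the tree. Then
delete every constraint that mentions a variable of the tree. Any
solution of the remaining problem extends to the tree by this assignment,
with $c$ chosen not to occur in that solution. Varying $c$ gives each
deleted variable infinitely many values.
\item It violates some $x\not\approx y$ within the tree. Then the paths
from $[x]$ and $[y]$ to the end have the same label $w$. By
Lemma~\ref{lem:forced}, each variable $z$ of the end has its value in
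$N_w$ in every solution of $P$. Put $D_z=N_w$, which we compute from the
profile of $w$.
\end{enumerate}
For $z$ in an end that carries a free constant $c$, put $D_z=\{c\}$. For
forced $z$, take $D_z$ from Lemma~\ref{lem:forced}.

Every remaining variable $x$ now has a path, with some label $w$, to a
variable $z$ for which $D_z$ is defined. Its value must lie in
$\Up_w(D_z)$. This set has at most two elements, by (M) or because $D_z$
consists of one free constant. The same holds at every step along the
path, and the terms have linear size. So we can list these sets in
polynomial time. Every constraint involves at most two variables, so
choosing values from the lists is an instance of 2SAT.

In a solvable problem, each variable thus takes either at most two values
or infinitely many.
\end{proof}

\section{The Subset Construction}\label{app:subset}

Here $\B$ is any nonempty finite set $B$ with finitely many operations
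and relations of positive arity.

\begin{appxlem}[Reduction]\label{lem:red}
$\TC(\B)$ reduces to $\CSP(T(\B))$ in polynomial time.
\end{appxlem}

\begin{proof}
Keep the variables of the instance, and add a variable $X_t$ for each
node $t$ of the dag. Impose $\mathrm{In}(x,X_x)$ for each original
variable $x$, $G_f(X_{t_1},\dots,X_{t_k},X_t)$ for each node
$t=f(t_1,\dots,t_k)$, and $S_r(X_{t_1},\dots,X_{t_k})$ for each atom
$r(t_1,\dots,t_k)$.

A solution of the original instance extends to these constraints: let
$X_t$ be the singleton of the value of $t$. Conversely, in any solution
of these constraints the value of $t$ belongs to $X_t$, by induction on
$t$. So all the original atoms hold.
\end{proof}

A term is \emph{linear} if no variable occurs in it twice. An
\emph{unfolded relation} of $\B$ is the set of satisfying assignments of
a single atom $r(t_1,\dots,t_k)$ in which no variable occurs twice. There
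may be infinitely many unfolded relations.

\begin{appxlem}[Lifting]\label{lem:lift}
If an $m$-ary cyclic operation $p$ on $B$ preserves all unfolded
relations, then $T(\B)$ has an $m$-ary cyclic polymorphism.
\end{appxlem}

\begin{proof}
We extend $p$ to an operation $\hat p$. For subsets $X^1,\dots,X^m$ of
$B$, put
\[
\hat p(X^1,\dots,X^m)=
\bigl\{\,t(p(\bar b^1,\dots,\bar b^m)) :
t\text{ is linear and }t(\bar b^j)\in X^j\text{ for }j=1,\dots,m\,\bigr\}.
\]
Here $\bar b^1,\dots,\bar b^m$ range over assignments of the variables of
$t$ into $B$, and $p$ is applied coordinatewise. On tuples that mix
elements and subsets, let $\hat p$ have value $\emptyset$. Rotating the
sets $X^j$ rotates the witnesses $\bar b^j$, so $\hat p$ is cyclic.

Taking $t$ to be a variable shows that $\hat p$ preserves $\mathrm{In}$.

For the other relations, consider sets $X_i^j$ with $1\le i\le k$ and
$1\le j\le m$, and arbitrary elements
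\[ q_i\in\hat p(X_i^1,\dots,X_i^m)\qquad(1\le i\le k). \]
Choose a term $t_i$ and assignments $\bar b_i^1,\dots,\bar b_i^m$ that
witness $q_i$. Rename variables so that the $t_i$ have none in common.
Let $\bar b^j$ be the union of the assignments
$\bar b_1^j,\dots,\bar b_k^j$, and put
$\bar b=p(\bar b^1,\dots,\bar b^m)$. Then
\[
t_i(\bar b^j)\in X_i^j\quad\text{and}\quad t_i(\bar b)=q_i
\qquad\text{for all }i,j.
\]

Suppose $(X_1^j,\dots,X_k^j,X^j)\in G_f$ for every $j$. The term
$t=f(t_1,\dots,t_k)$ is linear, and $t(\bar b^j)\in X^j$ for every $j$.
Hence $f^B(q_1,\dots,q_k)=t(\bar b)$ belongs to $\hat p(X^1,\dots,X^m)$.
Since the $q_i$ were arbitrary, $\hat p$ preserves $G_f$.

Suppose $(X_1^j,\dots,X_k^j)\in S_r$ for every $j$. Then each $\bar b^j$
belongs to the unfolded relation of $r(t_1,\dots,t_k)$. By hypothesis so
does $\bar b$, which means that $(q_1,\dots,q_k)\in r$. Thus $\hat p$
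preserves $S_r$.
\end{proof}

\begin{appxlem}[Dichotomy]\label{lem:TC}
Let $m>|B|$ be prime. If $T(\B)$ has an $m$-ary cyclic polymorphism, then
$\TC(\B)$ is in P. Otherwise $\TC(\B)$ is NP-complete.
\end{appxlem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:red} and
Theorem~\ref{thm:csp}(a).

In the other case, Lemma~\ref{lem:lift} shows that every $m$-ary cyclic
operation on $B$ fails to preserve some unfolded relation. Choose one
such relation for each of these finitely many operations. We obtain a
finite set $\Gamma$ of relations on $B$ with no $m$-ary cyclic
polymorphism. By Theorem~\ref{thm:csp}(b), $\CSP(\Gamma)$ is NP-complete.
It reduces to $\TC(\B)$: replace each constraint by the corresponding
instance of the fixed atom that defines its relation. Finally, $\TC(\B)$
is in NP, since an assignment can be checked by evaluating the dag.
\end{proof}

\end{document}
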